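# Formal Synthesis for Uncertain Linear Systems against ω-Regular Properties: Locating the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controller synthesis against ω-regular properties over polytopic regions, for stabilizable discrete-time linear systems with bounded disturbances. Constraints may be relaxed by a tolerance $\rho$. The key parameter is $\kappa\approx\gamma D/\rho$, where $D$ bounds the size of the regions and disturbances and $\gamma$ is the gain of a given stable closed loop. For fixed $\kappa$, a fixed number $d$ of disturbance channels and a fixed number of Streett pairs, we give a polynomial-time algorithm for any number of states and inputs. It is complete, up to the tolerance, against all causal controllers. For output feedback with a fixed number of sensors, polynomial time holds even with full-dimensional disturbances, given an observer with the same gain bound and a margin on the noise sets. The dependence on $d\kappa$ is doubly exponential. We prove unconditionally that this is optimal for *every* infinite ω-regular language, up to a factor $\log\kappa$ in the top exponent, even when all sets are boxes. Finally, for state feedback with fixed $d$ and one region per letter, we classify all nonempty ω-regular languages by their dependence on $\kappa$: polynomial, at most singly exponential (and not polynomial unless P = NP), or doubly exponential.

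## 1. Introduction

Temporal requirements on safety-critical systems are commonly written as ω-regular properties, and controllers enforcing them can be synthesized automatically [2]. The main obstacle is dimension. A specification automaton may have a handful of states while the plant has hundreds of state variables and actuators. In this paper, we ask how much of the resulting exponential cost is inherent for linear systems with bounded disturbances.

### 1.1. Related Works

*Discretization-based approaches* replace the plant by a finite model [2]. They are complete up to a margin [3], but their grids grow exponentially with the dimension. Lower bounds on the size of accurate abstractions of autonomous systems appear in [4]. Abstractions built from input sequences [5, 6] avoid a state grid for incrementally stable systems. They enumerate input values, so they remain exponential in the number of actuators.

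*Set-based approaches* iterate a predecessor operator on polytopes [7, 8]. Our starting point is the work of Zhong, Zamani and Caccamo [1], who run this iteration on the product of a linear system and a Streett automaton in order to avoid the curse of dimensionality. Their result contains the maximal invariant set of a $\rho$-contracted product. Their controllers bound the number of visits to certain automaton states, and recurrence is left for future work. Their complexity bounds assume no disturbances and grow exponentially with the number of iterations. They pose the complexity under full-dimensional disturbances as an open problem.

Hardness is known for several *exact* questions, such as reachability [9] and verifying controlled invariance of a polytope [10]. These results do not address synthesis with a constant tolerance.

Several of our ingredients have earlier sources. Our patterns are a tree version of $\ell$-complete approximations [11], and our plans are scenario-tree programs as in [12]. Averaging staggered finite-horizon plans is used in online optimization [13]. We also use tube tracking [14] and set-membership estimation [15]. The lower bounds use alternation [16] and the idea of letting an opponent challenge one bit of a computation, as in refereed games [17].

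### 1.2. Contribution

Let $\kappa$ be the relative precision defined in (2.3). It involves a closed-loop gain, which may grow with the dimension for poorly actuated systems.

1. **Few disturbance channels.** With $d$ channels and $M$ regions, the winning set of any property is approximated, up to the tolerance, by a union of at most $M^\nu$ polytopes, where $\nu$ depends only on $d$ and $\kappa$. For fixed $d$, $\kappa$ and number of Streett pairs, synthesis takes polynomial time (Theorem 4.2).
2. **Few sensors.** Under output feedback, the number of sensors replaces $d$ in the running time, and the disturbance may be full-dimensional. This requires a stable observer and a margin on the noise sets (Theorem 4.4).
3. **Lower bounds for every infinite language.** A doubly exponential dependence on $d\kappa$ is necessary, both in time and in the number of polytopes. In dimension $n$, the problem is EXPTIME-hard with a scalar disturbance and $\kappa=O(\log n)$, and also with constant $\kappa$ and $d=O(\log n)$ (Theorem 5.1). This covers even the task "stay in one box until you move to another for good".
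4. **Classification.** For state feedback, a fixed nonempty language and one region per letter, Theorem 5.2 gives the following dependence on $\kappa$ for algorithms polynomial in the system description.

| Language | No disturbance | Fixed $d\ge1$ |
|---|---|---|
| finite | polynomial | singly exponential; coNP-hard |
| infinite and flat (Section 5) | polynomial | doubly exponential, unconditionally |
| not flat | singly exponential; NP-hard | doubly exponential, unconditionally |

### 1.3. Organization

Section 2 formulates the problems. Section 3 develops the synthesis method, and Section 4 applies it to state and output feedback. Section 5 gives the lower bounds and the classification. Section 6 discusses an example, and Section 7 concludes. All proofs are in the Appendix.

## 2. Notations and Preliminaries

### 2.1. Notations

We write $|x|$ for the infinity norm, $\|A\|$ for the induced matrix norm, and $\mathbb B$ for the unit ball of the appropriate dimension. The Minkowski sum is $X+Y$, and $X-Y:=\{z\mid z+Y\subseteq X\}$. Input polytopes are nonempty, bounded and given by rational inequalities. The bit length of the numerical input is $\mathsf{size}$. The empty word is $\varepsilon$, and $|s|$ is the length of a word $s$.

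### 2.2. Systems

We consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{2.1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The input set $U$, the disturbance set $W$ and the sensor noise set $V$ are polytopes.

### 2.3. ω-Regular Properties

A *deterministic Streett automaton* (DSA) over an alphabet $\Pi$ has a finite state set $Q$, an initial state $q_0$, a transition function, and $r\ge1$ pairs of subsets of $Q$. It accepts a word if, for each pair, the run visits the first set finitely often or the second infinitely often. DSAs recognize exactly the ω-regular languages, and every nonempty such language contains an ultimately periodic word [19].

We are given a DSA with language $\mathcal L$ and polytopes $P_1,\dots,P_M\subset\mathbb R^n$, called *regions*. Region $j$ carries a letter $\mathrm{lab}(j)\in\Pi$. Regions may overlap or share a letter, so a letter can describe a nonconvex set.

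**Definition 2.1.** A *controller* chooses at each time $t$ an input $u(t)$ and an index $j(t)$. These are arbitrary functions of $x(0),\dots,x(t)$ (*state feedback*) or of $y(0),\dots,y(t)$ (*output feedback*). The controller *enforces $\mathcal L$ with tolerance* $\rho\ge0$ if every closed-loop path satisfies
$$u(t)\in U+\rho\mathbb B,\quad x(t)\in P_{j(t)}+\rho\mathbb B\quad\text{for all }t,\qquad \mathrm{lab}(j(0))\,\mathrm{lab}(j(1))\cdots\in\mathcal L .$$
We denote by $\mathrm{Win}_\rho$ the set of initial states from which some state-feedback controller does so.

### 2.4. Problem Formulation

Fix $\rho>0$. The following assumption holds throughout. It can be met by every stabilizable system.

**Assumption 2.2.** We are given a matrix $K$ and numbers $\gamma\ge1$ and $D\ge\rho$ such that every region has diameter at most $D$ and
$$\sum_{t\ge0}\|(A+BK)^t\|\le\gamma,\qquad \sum_{t\ge0}\|K(A+BK)^t\|\le\gamma .\tag{2.2}$$

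The *relative precision* is
$$\kappa:=\max\{2,\lceil\gamma D/\rho\rceil\}.\tag{2.3}$$

**Problem 2.3** (State feedback). Compute a set $Z$ with $\mathrm{Win}_0\subseteq Z\subseteq \mathrm{Win}_\rho$, and controllers with tolerance $\rho$ for its points. The decision version is to distinguish $x_0\in\mathrm{Win}_0$ from $x_0\notin\mathrm{Win}_\rho$.

**Problem 2.4** (Output feedback). Given a polytope $X_0$ of initial states, do one of the following:

- return an output-feedback controller enforcing $\mathcal L$ from $X_0$ with tolerance $\rho$;
- report correctly that none does so with tolerance $0$ against the noise sets $W+\rho\mathbb B$ and $V+\rho\mathbb B$.

The decision version only names a valid alternative.

**Remark 2.5.** To satisfy given polytopic constraints $X_j$ and $U'$ exactly, take $P_j=X_j-\rho\mathbb B$ and $U=U'-\rho\mathbb B$. Then $Z$ is winning for the original problem and contains the winning set of the $\rho$-contracted problem. This is the form of guarantee used in [1, 8].

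For pairwise disjoint regions, having to name $j(t)$ is no restriction, even under output feedback. The states consistent with a measurement history form a convex set. If this set lies in the union of the regions, it lies in one of them.

**Example 1** (Running example). A ring of $n$ rooms, each with its own heater, has temperatures
$$x_i(t+1)=0.3x_i(t)+0.1\big(x_{i-1}(t)+x_{i+1}(t)\big)+u_i(t)+w_i(t).$$
The polytope $U$ describes shared power limits, and the regions are arbitrary polytopes in $[16,24]^n$. The property may require, for instance, that several comfort regions each be visited infinitely often.

## 3. Controller Synthesis via Averaged Plans

### 3.1. Nominal Game

We first treat an opponent with finitely many moves.

**Definition 3.1.** An *environment* has a finite vertex set $G$, an alphabet $\Gamma$ of size $k$, and a partial transition map $(g,a)\mapsto g\cdot a$ that enables at least one letter at each vertex. It also has offsets $b(g,a)\in\mathbb R^n$ and possibly empty polytopes $P_j(g)$ of diameter at most $D$.

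In round $t$ of the *nominal game*, the controller picks $j(t)$ and $u(t)\in U$. The opponent then picks an enabled letter $a(t+1)$, and
$$g(t+1)=g(t)\cdot a(t+1),\qquad z(t+1)=Az(t)+Bu(t)+b\big(g(t),a(t+1)\big).$$
The controller wins if $z(t)\in P_{j(t)}(g(t))$ for all $t$ and the letters $\mathrm{lab}(j(t))$ spell a word of $\mathcal L$.

### 3.2. Synthesis via Patterns

Fix a horizon $N\ge1$. A *path* from $g$ is a word $s$ over $\Gamma$ for which $g\cdot s$ is defined.

**Definition 3.2.** A *pattern* $\tau$ at $g$ assigns an index in $\{1,\dots,M\}$ to each path from $g$ of length at most $N$. A *plan* for $\tau$ is a solution of
$$z_s\in P_{\tau(s)}(g\cdot s)\ \ (|s|\le N),\qquad u_s\in U,\ \ z_{sa}=Az_s+Bu_s+b(g\cdot s,a)\ \ (|s|<N).\tag{3.1}$$
The roots $z_\varepsilon$ of all plans form a polytope $R(g,\tau)$. The pattern is *feasible* if this polytope is nonempty.

A *labeling* $\theta$ from $g$ assigns an index to every finite path from $g$. It is *accepting* if it spells a word of $\mathcal L$ along every infinite path. It is *$N$-feasible* if, for every path $s$, the pattern $\theta_s:s'\mapsto\theta(ss')$ at $g\cdot s$ is feasible. Define
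$$Z_N(g):=\bigcup\{R(g,\theta_\varepsilon)\mid \theta\text{ is an accepting, $N$-feasible labeling from } g\}.$$

This is a union of at most $M^\nu$ polytopes, where $\nu:=1+k+\dots+k^N$.

Plans for successive patterns may be far apart, since they only have to agree on *which region* is occupied. By convexity, their average lies in that region too. Replacing one of $N$ averaged plans moves the average by at most $D/N$. This gives the next result, which holds for any language $\mathcal L$.

**Theorem 3.3.**

(i) If the controller wins the nominal game from $(g,z)$, then $z\in Z_N(g)$.

(ii) If $z\in Z_N(g)$, one can choose $j(t)$, $\bar z(t)\in P_{j(t)}(g(t))$ and $\bar u(t)\in U$ as functions of $a(1),\dots,a(t)$ such that $\bar z(0)=z$, the indices spell a word of $\mathcal L$, and
$$\bar z(t+1)=A\bar z(t)+B\bar u(t)+b\big(g(t),a(t+1)\big)+\Delta(t),\qquad|\Delta(t)|\le D/N.\tag{3.2}$$

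### 3.3. Computation

The *pattern game* has positions $(g,\tau,q)$, where $\tau$ is a feasible pattern at $g$ and $q\in Q$. The opponent picks an enabled letter $a$. The controller must answer with a feasible pattern $\tau'$ at $g\cdot a$ such that $\tau'(s)=\tau(as)$ for $|s|<N$. The DSA reads $\mathrm{lab}(\tau(\varepsilon))$. The controller wins if it can always answer and the run is accepting.

**Proposition 3.4.** The set $Z_N(g)$ is the union of those $R(g,\tau)$ for which $(g,\tau,q_0)$ is winning in the pattern game. These patterns and a finite-memory winning strategy can be computed in time
$$\big(|G|\,(2M)^\nu\,|Q|\,r\big)^{O(r)}\,\mathsf{size}^{O(1)}.\tag{3.3}$$

Each $R(g,\tau)$ is kept in the lifted form (3.1), so no projection is computed.

## 4. Synthesis in Time Polynomial in the Dimension

### 4.1. State Feedback with Few Disturbance Channels

**Assumption 4.1.** We are given a polytope $\Omega\subseteq[-1,1]^d$ and a matrix $E$ with $\|E\|\le D$ such that
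$$E\Omega\subseteq W\subseteq E\Omega+\tfrac{\rho}{3\gamma}\mathbb B .$$

Thus $W$ has $d$ large channels and possibly a small full-dimensional part.

**Theorem 4.2.** Under Assumptions 2.2 and 4.1, let $\nu=(3\kappa+1)(6\kappa)^{3d\kappa}$. Problem 2.3 can be solved in time
$$\big((2M)^\nu|Q|\,r\big)^{O(r)}\,\mathsf{size}^{O(1)},\tag{4.1}$$
with $Z$ a union of at most $M^\nu$ polytopes. For fixed $d$, $\kappa$ and $r$, the running time is polynomial.

The controller is $u=\bar u+K(x-\bar z)$, with $(\bar z,\bar u)$ generated by a finite-state machine.

### 4.2. Output Feedback with Few Sensors

**Assumption 4.3.** We have $\|C\|\le1$, and the sets $W$, $V$ and $X_0-\hat x_0$ lie in $D\mathbb B$ for a given point $\hat x_0$. We are also given a matrix $L$ with
$$\sum_{t\ge0}\|(A-LC)^t\|\le\gamma,\qquad\sum_{t\ge0}\|(A-LC)^tL\|\le\gamma .$$

**Theorem 4.4.** Under Assumptions 2.2 and 4.3, Problem 2.4 with $p\ge1$ sensors can be solved in time (4.1) with $\nu=2^{O(p\kappa\log\kappa)}$. For fixed $p$, $\kappa$ and $r$, the running time is polynomial, whatever the dimensions of $W$ and $X_0$.

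Here the patterns branch on quantized innovations. The part of the disturbance that the sensors do not reveal only tightens the convex constraints in (3.1).

## 5. Complexity

In this section $\mathcal L$ is fixed and there is one region per letter. Constants may depend on $\mathcal L$.

**Theorem 5.1.** For every infinite ω-regular language $\mathcal L$ there are $\delta>0$ and $\kappa_0$ with the following properties.

(i) For all integers $d\ge1$ and $\kappa\ge\kappa_0$ there is an instance with these parameters in which no set $Z$ with $\mathrm{Win}_0\subseteq Z\subseteq\mathrm{Win}_\rho$ is a union of fewer than
$$\max\big\{2^{\delta n},\ 2^{2^{\delta d\kappa}}\big\}$$
convex sets.

(ii) The decision versions of Problem 2.3, and of Problem 2.4 with $p=d$, are EXPTIME-hard in each of two regimes:

- $d\ge1$ is any fixed integer and $\kappa=O(\log n)$;
- $\kappa=\kappa_0$ and $d=O(\log n)$.

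In neither regime can they be solved in time $2^{2^{\delta d\kappa}}\mathsf{size}^{O(1)}$.

All these instances satisfy Assumptions 2.2, 4.1 and 4.3 with constant $\gamma$ and $D$. Moreover, $A$ is nilpotent, $(A,B)$ is controllable, $U$, $W$ and the regions are axis-parallel boxes, and the sets $P_j+\rho\mathbb B$ are pairwise disjoint.

No complexity assumption is used. Hence the dependence of Theorems 4.2 and 4.4 on $d$, $p$ and $\kappa$ is optimal up to the factor $\log\kappa$ in the top exponent. Applied to the safety language $\{\sigma_1,\sigma_2\}^\omega$, part (i) shows that any union of polytopes with the guarantee of [1] may need $2^{\Omega(n)}$ members at constant relative precision.

The difficulty in the proof is that convex constraints cannot keep a stored bit near $0$ or $1$. We let the disturbance spell out the address of a suspicious bit. The controller must then reveal that bit through the *time* at which its word stops being periodic. Every infinite ω-regular language permits this one choice, and the threat of a single challenge protects all bits.

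Call $\mathcal L$ *flat* if it is a finite union of sets $\mu_0\alpha_1^*\mu_1\cdots\alpha_i^*\mu_i\alpha_{i+1}^\omega$, with finite words $\mu_l$ and nonempty finite words $\alpha_l$. Visiting regions in a prescribed order and then staying in the last one is an example.

**Theorem 5.2.** Fix a nonempty ω-regular language $\mathcal L$ and the number $d$. Under Assumptions 2.2 and 4.1, Problem 2.3 can be solved in time $f(\kappa)\,\mathsf{size}^{O(1)}$ as follows.

1. If $d=0$ and $\mathcal L$ is flat, $f=\kappa^{O(1)}$.
2. If $d=0$ and $\mathcal L$ is not flat, $f=2^{O(\kappa)}$. The problem is NP-hard with $\kappa$ in unary.
3. If $d\ge1$ and $\mathcal L$ is finite, $f=2^{\kappa^{O(1)}}$. The problem is coNP-hard with $\kappa$ in unary.
4. If $d\ge1$ and $\mathcal L$ is infinite, $f=2^{2^{O(\kappa\log\kappa)}}$, and $f=2^{2^{o(\kappa)}}$ is impossible.

## 6. Case Study

We evaluate the bounds analytically on Example 1. Since $\|A\|=1/2$, we can take $K=0$, $L=0$, $\gamma=2$ and $D=8$. A tolerance $\rho=1/2$ gives $\kappa=32$ for every $n$. In contrast, a grid of width $\rho$ has $16^n$ cells.

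If the rooms share one outdoor disturbance, so that $w_1=\dots=w_n\in[-1,1]$, Theorem 4.2 applies with $d=1$. If $W=[-1,1]^n$ and only the mean temperature is measured, with error at most one degree, Theorem 4.4 applies with $p=1$. For a fixed property, both running times are polynomial in the description of the building.

The constant in (4.1) is far too large for direct enumeration in this example. Our results concern scaling, and we do not claim a practical implementation.

## 7. Conclusion

At fixed relative precision and for a fixed number of Streett pairs, the numbers of states and actuators cause no exponential cost, provided the controller reacts to a bounded number of disturbance channels or sensors. With logarithmically many channels, the problem is EXPTIME-hard for every infinite ω-regular language. The factor $\log\kappa$ between the top exponents remains open.

## References

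[1] B. Zhong, M. Zamani, M. Caccamo, Formal synthesis of controllers for uncertain linear systems against ω-regular properties: a set-based approach, arXiv:2111.08734.

[2] P. Tabuada, *Verification and Control of Hybrid Systems*, Springer, 2009.

[3] J. Liu, Robust abstractions for control synthesis: robustness equals realizability for linear-time properties, arXiv:1803.01387.

[4] G. Delimpaltadakis, G. Gleizer, An information theory of finite abstractions and their fundamental scalability limits, arXiv:2512.03977.

[5] E. Le Corronc, A. Girard, G. Gössler, Mode sequences as symbolic states in abstractions of incrementally stable switched systems, CDC, 2013.

[6] M. Zamani, A. Abate, A. Girard, Symbolic models for stochastic switched systems: a discretization and a discretization-free approach, *Automatica* 55 (2015).

[7] D. Bertsekas, Infinite-time reachability of state-space regions by using feedback control, *IEEE Trans. Automat. Control* 17 (1972).

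[8] M. Rungger, P. Tabuada, Computing robust controlled invariant sets of linear systems, *IEEE Trans. Automat. Control* 62 (2017).

[9] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, On the decidability of reachability in linear time-invariant systems, arXiv:1802.06575.

[10] M. E. Villanueva, B. Houska, Verifying control invariance of H-polytopes is coNP-complete, arXiv:2610.36773.

[11] T. Moor, J. Raisch, Supervisory control of hybrid systems within a behavioural framework, *Systems Control Lett.* 38 (1999).

[12] P. Scokaert, D. Mayne, Min-max feedback model predictive control for constrained linear systems, *IEEE Trans. Automat. Control* 43 (1998).

[13] M. Lin, Z. Liu, A. Wierman, L. Andrew, Online algorithms for geographical load balancing, International Green Computing Conference, 2012.

[14] D. Mayne, S. Raković, R. Findeisen, F. Allgöwer, Robust output feedback model predictive control of constrained linear systems, *Automatica* 42 (2006).

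[15] D. Bertsekas, I. Rhodes, Recursive state estimation for a set-membership description of uncertainty, *IEEE Trans. Automat. Control* 16 (1971).

[16] A. Chandra, D. Kozen, L. Stockmeyer, Alternation, *J. ACM* 28 (1981).

[17] U. Feige, J. Kilian, Making games short, STOC, 1997.

[18] N. Piterman, A. Pnueli, Faster solutions of Rabin and Streett games, LICS, 2006.

[19] W. Thomas, Automata on infinite objects, *Handbook of Theoretical Computer Science*, Vol. B, 1990.

[20] S. Arora, B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

## Appendix A. Proof of Statements

### A.1. Proof of Theorem 3.3 and Proposition 3.4

**Proof of Theorem 3.3.** (i) Fix a winning strategy. Let $z_s$, $u_s$ and $\theta(s)$ be the state, input and index it produces after the path $s$. Then $\theta$ is accepting, and $(z_{ss'},u_{ss'})_{s'}$ is a plan for $\theta_s$. Hence $\theta$ is $N$-feasible and $z\in R(g,\theta_\varepsilon)$.

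(ii) Take an accepting, $N$-feasible $\theta$ with $z\in R(g,\theta_\varepsilon)$, and put $j(t)=\theta(a(1)\cdots a(t))$. At each time $i\ge0$ select a plan for $\theta_{a(1)\cdots a(i)}$. At time $0$ select one with root $z$.

Let $z^i(t)$ and $u^i(t)$ be the state and input of plan $i$ at the node $a(i+1)\cdots a(t)$. They are defined for $i\le t\le i+N$ and $i\le t<i+N$, respectively. For $i<0$ put $z^i=z^0$ and $u^i=u^0$. Set
$$\bar z(t)=\frac1N\sum_{i=t-N+1}^{t}z^i(t),\qquad \bar u(t)=\frac1N\sum_{i=t-N+1}^{t}u^i(t).$$
Then $\bar z(0)=z$. Every $z^i(t)$ lies in $P_{j(t)}(g(t))$ and every $u^i(t)$ lies in $U$, so the averages do too. Averaging the dynamics in (3.1) gives (3.2) with
$$\Delta(t)=\tfrac1N\big(z^{t+1}(t+1)-z^{t+1-N}(t+1)\big).$$
Both points lie in $P_{j(t+1)}(g(t+1))$, so $|\Delta(t)|\le D/N$. ∎

**Proof of Proposition 3.4.** An accepting, $N$-feasible labeling gives the winning strategy that plays $\theta_s$ after the path $s$.

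Conversely, let a winning strategy play $\tau_s$ after $s$, and put $\theta(s)=\tau_s(\varepsilon)$. The agreement condition and induction on $|s'|$ give $\tau_s(s')=\theta(ss')$ for $|s'|\le N$. So $\theta_s=\tau_s$ is feasible, and $\theta$ is accepting.

There are at most $|G|M^\nu$ patterns. Each is tested by a linear program of size polynomial in $\nu$ and $\mathsf{size}$. Send dead ends to a losing sink, using one more Streett pair. A Streett game with $n_1$ vertices, $n_2$ edges and $r$ pairs can be solved, with a finite-memory strategy, in time $O(n_2n_1^{r+1}r\,r!)$ [18]. This gives (3.3). ∎

Storing one plan per feasible pattern, the initial plan, and the last $N$ moves implements Theorem 3.3(ii) with finite memory.

### A.2. Proof of Theorems 4.2 and 4.4

**Proof of Theorem 4.2.** Divide $[-1,1]^d$ into $(6\kappa)^d$ cubes of side $1/(3\kappa)$. By linear programming, pick a point of $\Omega$ in each cube that meets $\Omega$. Let $\Gamma\subseteq W$ be the set of images of these points under $E$. Since $D/\kappa\le\rho/\gamma$, every point of $W$ is within $2\rho/(3\gamma)$ of $\Gamma$.

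Use the environment with one vertex $g$, all letters enabled, $b(g,a)=a$ and $P_j(g)=P_j$. Let $N=3\kappa$ and $Z=Z_N(g)$. A controller that wins against $W$ also wins against $\Gamma$. Hence $\mathrm{Win}_0\subseteq Z$ by Theorem 3.3(i).

Now let $x(0)\in Z$. At time $t+1$ the controller recovers $w(t)$ from the measured states and takes a nearest letter $a(t+1)\in\Gamma$. It runs Theorem 3.3(ii) and applies $u=\bar u+K(x-\bar z)$. The error $e=x-\bar z$ satisfies $e(0)=0$ and
$$e(t+1)=(A+BK)e(t)+\big(w(t)-a(t+1)-\Delta(t)\big).$$
The last term has norm at most $\rho/\gamma$. By (2.2), $|e(t)|\le\rho$ and $|Ke(t)|\le\rho$. Hence $Z\subseteq\mathrm{Win}_\rho$. The bounds follow from Proposition 3.4. ∎

For Theorem 4.4, let $N_o=6\kappa$ and $\Gamma=2\rho\mathbb Z^p\cap5\gamma D\mathbb B$, so that $|\Gamma|\le(5\kappa+1)^p$. An *explanation* of a word $a_0\cdots a_i$, where $0\le i\le N_o+1$, is a sequence $e_0,\dots,e_i\in3\gamma D\mathbb B$ with
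$$a_l-Ce_l\in V+\rho\mathbb B\ \ (l\le i),\qquad e_{l+1}-Ae_l+La_l\in W\ \ (l<i),$$
and with $e_0\in X_0-\hat x_0$ if $i\le N_o$.

The vertices of the environment are the words that have an explanation. The vertex $g\cdot a$ is the word $ga$ truncated to its last $N_o+2$ letters, provided this word is a vertex. Vertices without successors are deleted repeatedly. Let $\mathcal E(g)$ be the set of last points of the explanations of $g$, and put
$$P_j(g)=P_j-\mathcal E(g),\qquad b(g,a)=L\cdot(\text{last letter of }g).$$
Each $P_j(g)$ lies in a translate of $P_j$. It is computed by one linear program per inequality of $P_j$.

**Lemma A.1.** Consider an infinite path of this environment that starts at a one-letter vertex $a(0)$ and reads $a(1),a(2),\dots$. There is a sequence $\bar e$ with $\bar e(0)\in X_0-\hat x_0$ and
$$a(l)-C\bar e(l)\in V+\rho\mathbb B,\qquad \bar e(l+1)-A\bar e(l)+La(l)\in W+\rho\mathbb B\tag{A.1}$$
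for all $l$. Moreover, for each $t$ and $e\in\mathcal E(g(t))$, there is such a sequence on $\{0,\dots,t\}$ with $\bar e(t)=e$.

**Proof.** For each $i$ choose an explanation $e^i$ of $g(i)$, indexed by the times $\max\{0,i-N_o-1\},\dots,i$. Put
$$\bar e(l)=\frac1{N_o}\sum_{i=l+1}^{l+N_o}e^i(l).$$
Convexity gives the initial condition and the first inclusion. Every explanation in the sum is also defined at $l+1$. Therefore $\bar e(l+1)-A\bar e(l)+La(l)$ differs from a point of $W$ by
$$\tfrac1{N_o}\big(e^{l+N_o+1}(l+1)-e^{l+1}(l+1)\big).$$
This has norm at most $6\gamma D/N_o\le\rho$.

For the last claim, choose $e^t$ ending in $e$ and replace $e^i$ by $e^t$ for all $i>t$. A replaced term occurs only when $l>t-N_o$, so it is defined. If one occurs at $l=0$, then $t<N_o$ and $e^t(0)\in X_0-\hat x_0$. The same calculation applies, and $\bar e(t)=e$. ∎

**Proof of Theorem 4.4.** Let $N=\kappa$. The algorithm tests whether $\hat x_0\in Z_N(g)$ for every one-letter vertex $g$. Since $|G|=2^{O(p\kappa\log\kappa)}$, Proposition 3.4 gives the running time.

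*Suppose the test succeeds.* Run the observer
$$\hat x(t+1)=A\hat x(t)+Bu(t)+La(t),\qquad\hat x(0)=\hat x_0,$$
where $a(t)$ is a point of $2\rho\mathbb Z^p$ nearest to $y(t)-C\hat x(t)$. The error $e=x-\hat x$ satisfies $a(t)-Ce(t)\in V+\rho\mathbb B\subseteq2D\mathbb B$ and
$$e(t+1)=(A-LC)e(t)+w(t)-L\big(a(t)-Ce(t)\big).$$
By Assumption 4.3, $|e(t)|\le3\gamma D$ and $|a(t)|\le5\gamma D$, whatever the inputs. So the true errors explain every window of letters. The letters thus follow an infinite path, which survives the deletions, and $e(t)\in\mathcal E(g(t))$.

Apply $u=\bar u+K(\hat x-\bar z)$, with $(\bar z,\bar u)$ from Theorem 3.3(ii). By (2.2) and (3.2), both $|\hat x-\bar z|$ and $|u-\bar u|$ are at most $\gamma D/N\le\rho$. Since $\bar z(t)+e(t)\in P_{j(t)}$, we obtain $x(t)\in P_{j(t)}+\rho\mathbb B$.

*Suppose some controller enforces $\mathcal L$ with tolerance $0$ against $W+\rho\mathbb B$ and $V+\rho\mathbb B$.* Play the nominal game from a one-letter vertex with $z(0)=\hat x_0$. Feed this controller the measurements $y(t)=Cz(t)+a(t)$ and copy its choices.

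For any $\bar e$ as in Lemma A.1, the inclusions (A.1) say that $z+\bar e$ is a closed-loop path of (2.1) from $X_0$, with these measurements and with noise in the enlarged sets. The infinite sequence shows that the inputs lie in $U$ and the indices spell a word of $\mathcal L$. Every finite closed-loop path extends to an infinite one, so the finite sequences show that $z(t)+\mathcal E(g(t))\subseteq P_{j(t)}$. Hence the nominal game is won, and the test succeeds by Theorem 3.3(i). ∎

### A.3. Proof of Theorem 5.1

We first show how to turn linear inequalities on signals into a system.

A *rule system* has a signal vector $\xi(t)$ with entries in $[0,1]$. It includes an opponent's signal $\eta(t)\in[0,1]^d$ and letter indicators $\lambda(t)\in[0,1]^\Pi$. Put $\Xi(t)=(\xi(t),\dots,\xi(t-H))$, with $\Xi(0)$ prescribed. The *rules* are inequalities $F\Xi(t)\le\bar f$, imposed for all $t\ge0$, that involve $\eta$ only with a delay. We require $\|F\|,|\bar f|\le c_0$, where $H$ and $c_0\ge1$ depend only on $\mathcal L$. Constants in $O(\cdot)$ below depend only on $\mathcal L$.

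**Lemma A.2.** For sufficiently small $\rho$, a rule system yields in polynomial time an instance of Problems 2.3 and 2.4 with the structure stated in Theorem 5.1. Its dimension is linear in the number of signals and rules, and its initial state is $x_0=(\Xi(0),F\Xi(0))$. Moreover:

(a) Suppose the entries of $\xi(t+1)$ other than $\eta(t+1)$ can be chosen, from estimates of $\eta(0),\dots,\eta(t)$ with error at most $2\rho$, so that all rules hold and $\lambda$ indicates a word of $\mathcal L$. Then $x_0\in\mathrm{Win}_0$, and an output-feedback controller has tolerance $0$ against the enlarged noise sets.

(b) Under any controller with tolerance $\rho$, all rules and range bounds hold up to $O(\rho)$, and $\lambda(t)$ is within $O(\rho)$ of the indicator of the named letter. The opponent determines $\eta(t+1)$ up to $\rho$, knowing the other entries of $\xi(t+1)$.

**Proof.** Let $A_0$ shift the blocks of $\Xi$. Let $B_0$ write into the first block, and $E$ into the $\eta$-part of that block. Use the state $(\Xi,\zeta)$ and the input $(u,u')$, with
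$$\Xi^+=A_0\Xi+B_0u+E\tilde\eta,\qquad\zeta^+=F(A_0\Xi+B_0u)+u',\qquad\tilde\eta\in[0,1]^d .$$
The box $U$ fixes $u'$ and the $\eta$-part of $u$ at zero and restricts the other entries to $[0,1]$. Since $FE=0$, we have $\zeta^+=F\Xi^++u'$. The output is $\eta(t)$, with $V=\{0\}$ and $X_0=\{x_0\}$.

This system is controllable, with $A^{H+1}=0$ and $\|A^i\|\le c_0$. Take $K=0$, $L=0$, $\gamma=(H+1)c_0$ and $D=2c_0+1$. For each letter $\sigma$, consider the box in which all entries of $\Xi$ lie in $[0,1]$, the current $\lambda$ indicates $\sigma$, and $-c_0\le\zeta\le\bar f$. Let $P_\sigma$ be this box plus $\gamma\rho\mathbb B$. The sets $P_\sigma+\rho\mathbb B$ are disjoint when $2(\gamma+1)\rho<1$.

For (a), the additional noise changes the state by at most $\gamma\rho$ and the output by at most $2\rho$. For (b), the state is within $(\gamma+1)\rho$ of the box, while $u'$ and the $\eta$-part of $u$ have norm at most $\rho$. ∎

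We write a Boolean clause as the rule "the sum of its literals is at least $1$", reading $\neg z$ as $1-z$. Any Boolean function of constantly many signal values can be imposed by clauses, one per input assignment. If the inputs are within $O(\rho)$ of Boolean values, the output is then within $O(\rho)$ of the correct value.

**Lemma A.3.** Let $\mathcal L$ be infinite and ω-regular. There are finite words $\mu$ and $\alpha$, with $\pi:=|\alpha|\ge1$, an infinite word $\beta$, and an integer $h\ge4\pi+1$ with the following property. Put $H=h+|\mu|$. Call $t\ge H$ a *break* of a word $\sigma_0\sigma_1\cdots$ if $\sigma_{t-h}\cdots\sigma_{t-1}$ has period $\pi$ and $\sigma_t\ne\sigma_{t-\pi}$. Whenever $t_*=|\mu|+i\pi\ge H$, the word $\mu\alpha^i\beta$ lies in $\mathcal L$ and has exactly one break, at $t_*$.

**Proof.** By compactness, $\mathcal L$ has an accumulation point in $\Pi^\omega$. There are infinitely many positions at which some word of $\mathcal L$ first departs from this point. At two of them, $t_1<t_2$, the DSA is in the same state. Let $\mu$ be the prefix before $t_1$, and let $\alpha$ be the factor on $[t_1,t_2)$. The departing letter at $t_1$ has an ultimately periodic accepted continuation. This gives $\beta=\beta_1\beta_2^\omega$, whose first letter differs from that of $\alpha$, with $\mu\alpha^*\beta\subseteq\mathcal L$.

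Let $h=|\beta_1|+|\beta_2|+4\pi+1$. Then $t_*$ is the first break. Suppose $t>t_*$ is another. Its window $[t-h,t-1]$ cannot contain both $t_*-\pi$ and $t_*$, so $t>t_*-\pi+h$. Hence $t-\pi-|\beta_2|$ lies in the periodic tail of $\beta$. Using the period of the tail and that of the window,
$$\sigma_t=\sigma_{t-|\beta_2|}=\sigma_{t-|\beta_2|-\pi}=\sigma_{t-\pi},$$
a contradiction. ∎

A *formula game* is given by a 3-CNF $\Phi(c,b,c')$, Boolean vectors $c(-1),c(0)$ satisfying $\Phi(c(-1),0,c(0))$, and a coordinate $\mathrm{acc}$ that is zero in both. In round $t\ge1$ the opponent picks a bit $b(t)$. The player must then pick $c(t)$ satisfying $\Phi(c(t-1),b(t),c(t))$. The player *wins* if it is never stuck and $\mathrm{acc}(t)=1$ for all large $t$.

**Lemma A.4.** Fix a problem in $\mathrm{DTIME}(2^{O(S)})$. An input of length $S$ can be mapped in polynomial time to a formula game with the following properties. On yes-inputs the player has a winning strategy. On no-inputs the opponent has a strategy, with $b(t)=0$ for odd $t$, under which $\mathrm{acc}$ stays zero and the player gets stuck.

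**Proof.** The class $\mathrm{DTIME}(2^{O(S)})$ equals alternating linear space [16]. Take such a machine with binary branching, a deterministic nonhalting first step, and a counter that makes all branches halt. Let $c$ hold a configuration, the parity of the round, and the gate values of a circuit checking one step. The machine moves only in even rounds. The bit $b$ resolves universal choices, and the player resolves existential ones. Accepting configurations have $\mathrm{acc}=1$ and repeat. Rejecting configurations have no successor. ∎

**The rules.** Choose greedily a code $\Sigma\subseteq\{0,1\}^d$ that contains $a_0=0$ and has pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, each choice excludes at most $2^de^{-d/8}$ words. Hence $|\Sigma|\ge e^{d/8}>1$. Fix $a_1\in\Sigma\setminus\{a_0\}$.

Take a formula game and an integer $\ell\ge\ell_0:=\max\{H,8\}$. Put $J=2\ell+2\pi+2$. Besides $\eta$ and $\lambda$, we use the following signals:

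- decoded symbols $s_a$, for $a\in\Sigma$;
- a tree of signals $\chi_i$, indexed by words $i$ over $\Sigma$ of length at most $\ell$, whose *leaves* ($|i|=\ell$) are the coordinates of $c$, padded as needed, and one further signal $\mathrm{done}$;
- a delay line $\mathrm{acc}_1,\dots,\mathrm{acc}_J$, with $\mathrm{acc}_0:=\mathrm{acc}$;
- two indicators $\mathrm{brk}$ and $\mathrm{mrk}$.

Call $t\ge H$ a *marker* if $s_{a_1}$ reads $01^{2\pi}$ on $[t-2\pi,t]$. Distinct markers are more than $2\pi$ apart. The rules are:

**(R1)** $s_a(t)\ge1-\frac{16}{d}\|\eta(t-1)-a\|_1$, and $s_a(t)+s_{a'}(t)\le1$ for $a\ne a'$. The distance stands for the affine function that equals it on the cube.

**(R2)** The clauses of $\Phi(c(t-1),s_{a_1}(t),c(t))$.

**(R3)** Clauses stating that $\mathrm{brk}(t)$ indicates a break and $\mathrm{mrk}(t)$ indicates a marker.

**(R4)** $|\chi_i(t)-\chi_{ia}(t-2)|\le1-s_a(t)$ for $|i|<\ell$ and $a\in\Sigma$.

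**(R5)** $\mathrm{acc}_l(t)\le\mathrm{acc}_{l-1}(t-1)$ for $1\le l\le J$, and $\mathrm{brk}(t)\le\mathrm{acc}_J(t)+\sum_{l=1}^{2\pi}\mathrm{mrk}(t-l)$.

**(R6)** $\mathrm{mrk}(t-2\pi)\le\mathrm{done}(t)\le\mathrm{done}(t-1)+\mathrm{brk}(t)$.

**(R7)** For $1\le l\le2\pi$,
$$2-\mathrm{mrk}(t-l)-\mathrm{brk}(t)\ \ge\ \begin{cases}\chi_\varepsilon(t-l-2\pi-1),& l\le\pi,\\ 1-\chi_\varepsilon(t-l-2\pi-1),& l>\pi.\end{cases}$$

Initially, $c(-1)$ and $c(0)$ are as in the game, $s(0)$ indicates $a_0$, and $\lambda(0)$ indicates the first letter of $\mu\alpha$. All other values at times $t\le0$ are zero. In particular, $t\ge H$ is equivalent to $\lambda(t-H)\ne0$, so (R3) involves constantly many values. All delays are at most $H$, and $c_0$ depends only on $\mathcal L$.

**Lemma A.5.** If the player wins the formula game, the hypothesis of Lemma A.2(a) holds for $\rho\le1/32$.

**Proof.** Keep all chosen signals Boolean. Let $s(t)$ indicate a codeword nearest in $\|\cdot\|_1$ to the estimate of $\eta(t-1)$. Every other codeword has distance at least $d/8-2\rho d\ge d/16$ from $\eta(t-1)$, so (R1) holds. Choose $c$ by the winning strategy. Copy values exactly along the selected tree edges and along the delay line.

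Output $\mu\alpha\alpha\cdots$ and switch to $\beta$ at the first time $t_*\ge H$ with $t_*\equiv|\mu|\pmod\pi$ at which one of the following holds:

- There is a marker $T\in[t_*-2\pi,t_*-1]$, and the bit $\chi_\varepsilon(T-2\pi-1)$ is $0$ if $t_*-T\le\pi$ and is $1$ otherwise.
- There is no marker in this interval, and $\mathrm{acc}_J(t_*)=1$.

After a marker $T$, each of $[T+1,T+\pi]$ and $[T+\pi+1,T+2\pi]$ contains a time of the required residue. So $t_*\le T+2\pi$. If there is no marker, $t_*$ is finite because $\mathrm{acc}_J$ is eventually $1$.

By Lemma A.3, the word lies in $\mathcal L$ and its only break is $t_*$. Give $\mathrm{brk}$ and $\mathrm{mrk}$ their true values, and set $\mathrm{done}(t)=1$ exactly for $t\ge t_*$. Then (R6) holds. The rule (R7) and the last part of (R5) are trivial for $t\neq t_*$. They hold at $t_*$ by its definition, since the interval contains at most one marker. ∎

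Now fix a controller with tolerance $\rho$. For $t\ge2$, the opponent *sends* $a\in\Sigma$ in round $t$ by making $\eta(t-1)=a+O(\rho)$. By Lemma A.2(b), it does so knowing the leaves at time $t-1$. Round $1$ carries $a_0$. By (R1), $s(t)$ is within $O(\rho)$ of the indicator of the symbol sent. By (R3), $\mathrm{brk}$ and $\mathrm{mrk}$ are then within $O(\rho)$ of their true values.

Call a time *clean* if no leaf lies in $(1/4,3/4)$.

**Lemma A.6.** Let $\ell\rho$ be below a sufficiently small constant. Suppose that $t_0\ge0$ is the first unclean time, that $\mathrm{acc}(t)\le1/4$ for $t<t_0$, and that $a_1$ was never sent twice in a row up to round $t_0$. Then the opponent can force a violation of the tolerance.

**Proof.** Let $i=i_1\cdots i_\ell$ be a leaf with $\chi_i(t_0)\in(1/4,3/4)$. From round $t_0+1$ on, send
$$a_0\,i_\ell\ \ a_0\,i_{\ell-1}\ \cdots\ a_0\,i_1\ \ a_0\ a_1^{2\pi}\ a_0^\omega .$$
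The only marker is $T=t_0+2\ell+2\pi+1\ge H$. Suppose the tolerance is respected. Applying (R4) $\ell$ times gives
$$\chi_\varepsilon(T-2\pi-1)=\chi_i(t_0)+O(\ell\rho)\in(1/5,4/5).\tag{A.2}$$

For $t\le T$ we have $t-J<t_0$. Hence (R5) gives $\mathrm{brk}(t)\le1/4+O(\ell\rho)$, and $t$ is not a break. A break in $[T+1,T+2\pi]$ would, by (R7), put the value in (A.2) within $O(\rho)$ of $0$ or $1$. So there is no break up to time $T+2\pi$.

By (R6), $\mathrm{done}$ therefore grows by at most $O(\rho)$ per step up to that time. It starts at zero and cannot enter $(1/4,3/4)$ at a clean time, so $\mathrm{done}(t_0-1)\le1/4$. Thus $\mathrm{done}(T+2\pi)\le1/4+O(\ell\rho)$. But the marker at $T$ and (R6) require $\mathrm{done}(T+2\pi)\ge1-O(\rho)$, a contradiction. ∎

**Proof of Theorem 5.1.** Put $\rho=\gamma D/\kappa$. Choose an integer $c_1$, depending only on $\mathcal L$, so that $\kappa\ge c_1\ell$ makes $\ell\rho$ small enough for the lemmas above. Let $\kappa_0=c_1\ell_0$.

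(i) Let $\ell=\lfloor\kappa/c_1\rfloor$, let $\Phi$ have no clauses, and let $c(-1)=0$. The $|\Sigma|^\ell-2$ leaves other than $\mathrm{acc}$ and $\mathrm{done}$ may take arbitrary Boolean values at time $0$. By Lemmas A.5 and A.2(a), all resulting initial states lie in $\mathrm{Win}_0$.

The midpoint of any two of them has a leaf equal to $1/2$. By Lemma A.6 with $t_0=0$, it is not in $\mathrm{Win}_\rho$. So each convex subset of $Z$ contains at most one of these states, and $2^{|\Sigma|^\ell-2}$ convex sets are needed. Finally, $n=O(|\Sigma|^\ell)$ and $|\Sigma|^\ell-2\ge e^{d\ell/16}$, which gives both bounds.

(ii) Apply Lemma A.4, with $c$ of length $S'$, where $S\le S'\le S^{O(1)}$. For $1\le d\le\lceil\ln(S'+1)\rceil$, put
$$\ell=\max\{\ell_0,\lceil8\ln(S'+1)/d\rceil\},\qquad\kappa=c_1\ell .$$
There are enough leaves, and $d\kappa=O(\log S)$. Since $|\Sigma|^\ell\le2^{d\ell}$, the instance is built in polynomial time. Also $n\ge S$.

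On yes-inputs, Lemmas A.5 and A.2(a) apply. On no-inputs, suppose a controller with tolerance $\rho$ exists. While times are clean, the opponent rounds the leaves and follows its strategy from Lemma A.4, sending $a_{b(t)}$. Three literals that round to false sum to at most $3/4$, so by (R2) the rounded vectors form a legal play. That play cannot continue forever. Hence there is a first unclean time, and Lemma A.6 gives a contradiction. This also excludes output-feedback controllers.

By padding, $\mathrm{DTIME}(2^{O(S)})$ contains an EXPTIME-complete problem. Fixed $d$ gives the first regime, and $d=\lceil\ln(S'+1)\rceil$ gives the second.

By the time hierarchy theorem [20], some problem in $\mathrm{DTIME}(2^S)$ is not in $\mathrm{DTIME}(2^{S/2})$. For its instances, $d\kappa\le c_2\log_2S$ with $c_2$ independent of $d$. If $\delta\le1/(2c_2)$, an algorithm with the excluded running time would decide it in time $2^{\sqrt S}S^{O(1)}$, which is impossible. ∎

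### A.4. Proof of Theorem 5.2

Case 4 follows from Theorems 4.2 and 5.1. The upper bound in case 2 is Theorem 4.2 with $\nu=3\kappa+1$.

*Upper bound in case 1.* Here $|\Gamma|=1$, so a labeling is a word. It is $N$-feasible exactly when all its factors of length $N+1$ are feasible. In a flat expression, reducing an exponent larger than $N+1$ to $N+1$ creates no new factor of this length and preserves the first one. It therefore suffices to enumerate the $N^{O(1)}$ words whose exponents are at most $N+1$. Each has $O(N)$ distinct factors to test, and $N=3\kappa$.

*Upper bound in case 3.* The words of a finite ω-regular language are ultimately periodic, so they have finitely many suffixes. Choose $h_0$ so that distinct words differ within their first $h_0+1$ letters. In an accepting labeling, each node of depth $h_0$ determines the word read on all branches through it. So there are at most $|\mathcal L|^{k^{h_0}}$ accepting labelings, and they can be enumerated. Each has $O(k^{h_0})$ distinct patterns. Since $k=\kappa^{O(1)}$ and $\nu=2^{O(\kappa\log\kappa)}$, testing them all takes time $2^{\kappa^{O(1)}}\mathsf{size}^{O(1)}$.

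For hardness we use Lemma A.2 and a 3-CNF $\varphi$ with $S$ variables and $S_1$ clauses. A delay line of length $O(T)$, imposed by equalities, reproduces a past signal value with error $O(T\rho)$. A line with zero input and a single initial $1$ gives a clock $\mathrm{clk}(t)$ that equals $1$ at $t=T$ and $0$ otherwise, with the same error.

*Hardness in case 2.* Keep only the reachable DSA states from which some word is accepted. Suppose each has at most one letter leading back into its strongly connected component. Then every nontrivial component is a simple cycle. An accepting run passes through a chain of components and stays in the last, so $\mathcal L$ is flat.

Hence some such state has two cycles $\alpha',\alpha''$ with different first letters. Put $\alpha_0=\alpha'\alpha''$ and $\alpha_1=\alpha''\alpha'$. Then $\mu\{\alpha_0,\alpha_1\}^*\beta\subseteq\mathcal L$ for some nonempty $\mu$ and some $\beta$.

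Let $\sigma$ be the first letter of $\alpha_1$, and let $T=|\mu|+S|\alpha_0|$. Read variable $i$ from the delay-line entry that holds $\lambda_\sigma(|\mu|+(i-1)|\alpha_0|)$ at time $T$. Require the literals of each clause to sum to at least $\mathrm{clk}(t)$. A satisfying assignment gives a word obeying the rules. Conversely, if $T\rho$ is small, a controller with tolerance $\rho$ gives a satisfying assignment by rounding. Here $\kappa=O(S)$.

*Hardness in case 3.* One channel suffices. Decode it by (R1) with $\Sigma=\{0,1\}$. Let $T=S+1$, and read variable $i$ from the entry that holds $s_1(i+1)$ at time $T$. For each clause $l$, introduce a signal $e_l$ that is at least each of its literals, and require
$$\frac1{S_1}\sum_{l=1}^{S_1}e_l(t)\le1-\frac{\mathrm{clk}(t)}{S_1}.$$
If $\varphi$ is unsatisfiable, the controller decodes to Boolean values, sets $e_l$ to the truth value of clause $l$, and outputs a fixed word of $\mathcal L$. All rules then hold.

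If $\varphi$ is satisfiable, the opponent sends a satisfying assignment. Then every $e_l(T)\ge1-O(T\rho)$, which violates the last rule by more than the permitted $O(\rho)$ when $S_1T\rho$ is small. Here $\kappa=O(S_1S)$. ∎
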